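\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\let\hat\widehat
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lo}{\Lambda_{\rm o}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Partial Sparsistency of StARS in Any Dimension,\\ and the Size of the Selected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse estimators of undirected graphs depend on a regularization parameter, which is often chosen by StARS. Liu, Roeder and Wasserman showed that StARS is partially sparsistent: the selected graph contains the true one with probability tending to one. Their theorem requires $\log p\le n^{\gamma}$ with $\gamma<1/2$, a fixed cut point $\beta$, and two assumptions on the estimator. It does not bound the number of false edges. For an arbitrary estimator, we remove the restriction on $p$ entirely. What remains is a condition on the grid size and the subsample size, which we show to be necessary up to a small constant factor. For neighborhood selection in Gaussian models, we also remove both assumptions on the estimator. We need no irrepresentable condition, the cut point may vanish, and for well-conditioned precision matrices with bounded row sums the sample size has optimal order. Finally, in high dimensions the selected graph has on average at most about $\beta\binom p2/2$ edges, apart from terms of the order of the true graph. A suitable cut point therefore retains every true edge in a graph of the right order of size.
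\end{abstract}

\tableofcontents

\section{Introduction}

An undirected graph summarizes the conditional independence structure of a random vector. In applications such as gene networks, the graph is estimated from $n$ observations on $p\gg n$ variables, and its edges are then examined in further experiments. The estimate should therefore miss no true edge, and it should be small enough to examine.

The usual estimators are the graphical lasso \citep{FHT} and neighborhood selection \citep{MB06}. Both have a regularization parameter whose theoretical value depends on unknown quantities, and cross-validation is known to be inconsistent for the graph \citep{Lyu}. \citet{LRW} proposed the Stability Approach to Regularization Selection (StARS). It fits graphs to subsamples of size $b$ along a grid of $K$ parameter values, and it weakens the regularization until these graphs disagree on more than a fraction $\beta$ of the vertex pairs.

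The main theorem of \citet{LRW} says that the selected graph contains the true graph with probability tending to one. To our knowledge it is still the strongest guarantee for StARS. It has three limitations. It requires $\log p\le n^\gamma$ for some $\gamma<1/2$. It assumes that the estimator is stable above some level of regularization and keeps all true edges at every level below it, and this is not verified for any estimator. Lastly, its conclusion would also hold for the complete graph.

We address all three points. For an arbitrary estimator we prove the theorem with no condition on $p$ and with finitely many subsamples. The only scaling left involves $(b/n)\log K$. At the default cut point, with all subsamples used, we locate its critical value between $0.0042$ and $0.0053$.

For neighborhood selection in a well-conditioned Gaussian model, we replace the assumptions on the estimator by the condition $b\gtrsim (L/\omega)^2\log p$. Here $\omega$ is the weakest edge and $L$ is the largest absolute row sum of the precision matrix. The subsample size may be proportional to $n$, and then so may $\log p$. The main difficulty is that StARS can select penalties far below the range covered by standard lasso theory. We show that no true edge is lost anywhere on that part of the path, down to interpolation. We then show that false edges do not replicate across disjoint subsamples, and we deduce a bound on the size of the selected graph.

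Section \ref{sec:graph} fixes notation for graph estimation. Section \ref{sec:stars} describes StARS and the existing theory. Section \ref{sec:general} treats arbitrary estimators, and Section \ref{sec:ns} treats neighborhood selection.

\section{Estimating a Sparse Undirected Graph}\label{sec:graph}

Let $X_1,\ldots,X_n$ be independent draws from a distribution $P$ on $\mathbb R^p$, $p\ge2$. Let $E$ be the edge set of its conditional independence graph, and put $M=\binom p2$. A graph estimator is a family of measurable maps $\psi^\Lambda$ from samples to edge sets, invariant under reordering of the sample. We identify an edge set with its indicator vector in $\{0,1\}^M$. The parameter is $\Lambda=1/\lambda$, where $\lambda$ is the penalty, and $\psi^0$ returns the empty graph.

Neighborhood selection acts on a $b\times p$ data matrix $Z$. Write $Z_s$ for column $s$, $Z_A$ for the columns in a set $A$, and $Z_{-s}$, $Z_{-st}$ for $Z$ with the indicated columns deleted. For each vertex $s$ let
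\[
\hat w^s(\lambda)=\argmin_w\Bigl\{\frac1{2b}\|Z_s-Z_{-s}w\|^2+\lambda\|w\|_1\Bigr\},
\]
where $\|\cdot\|$ is the Euclidean norm, and let $\hat A_s(\lambda)$ be its support. The pair $\{s,t\}$ is selected if $t\in\hat A_s(\lambda)$ or $s\in\hat A_t(\lambda)$.

We need some standard facts about the lasso of a response $y$ on a design $W$ with $b$ rows. A vector $\hat w$ with residual $r=y-W\hat w$ is a solution exactly when
\begin{equation}\label{eq:kkt}
\|W^Tr\|_\infty\le b\lambda\quad\text{and}\quad W_t^Tr=b\lambda\,\mathrm{sign}(\hat w_t)\ \text{ whenever }\hat w_t\ne0 .
\end{equation}
If the entries of $W$ have a joint density, the following hold almost surely.
\begin{itemize}
\item[(L1)] For all $y$ and $\lambda>0$ the solution is unique and its active columns are linearly independent. It is continuous and piecewise linear in $\lambda$, with finitely many pieces \citep{Tib13}.
\item[(L2)] For each $\lambda>0$ the map $y\mapsto W\hat w$ is $1$-Lipschitz. At almost every $y$ its derivative is the orthogonal projection onto the span of the active columns \citep{TT12}.
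\end{itemize}

\section{Regularization Selection}\label{sec:stars}

\subsection{The StARS Procedure}

Fix a grid $\G=\{\Lambda_1<\cdots<\Lambda_K\}$ and a subsample size $b<n$. Let $S_1,\ldots,S_N$ be subsamples of size $b$, each drawn without replacement, independently given the data. We write $N=\infty$ when averages are instead taken over all $\binom nb$ subsamples. Define
\[
\hat\theta(\Lambda)=\frac1N\sum_{j=1}^N\psi^\Lambda(S_j),\qquad
\hat D_b(\Lambda)=\frac2M\sum_{s<t}\hat\theta_{st}(\Lambda)\bigl(1-\hat\theta_{st}(\Lambda)\bigr),\qquad
D_b(\Lambda)=\EE\hat D_b(\Lambda).
\]
StARS selects the largest $\hat\Lambda\in\G\cup\{0\}$ such that $\hat D_b(\Lambda)\le\beta$ at every grid point $\Lambda\le\hat\Lambda$. The reported graph is $\hat E^b(\hat\Lambda)$, where $\hat E^b(\Lambda)=\psi^\Lambda(S_0)$ and $S_0$ is one more random subsample of the same data. Dropping the factor $1-\hat\theta_{st}$ gives
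\begin{equation}\label{eq:size}
\hat D_b(\Lambda)\le \frac{2\bar e(\Lambda)}M,\qquad \bar e(\Lambda):=\sum_{s<t}\hat\theta_{st}(\Lambda),
\end{equation}
where $\bar e(\Lambda)$ is the average number of edges in the subsample graphs.

\subsection{Existing Results}

Consider the following conditions on a grid point $\Lo$.
\begin{itemize}
\item[(A1)] $D_b(\Lambda)\le\alpha$ at all grid points $\Lambda\le\Lo$.
\item[(A2)] $\PP\bigl(E\not\subset\hat E^b(\Lambda)\bigr)\le\epsilon$ at all grid points $\Lambda\ge\Lo$.
\end{itemize}
The analysis of \citet{LRW} treats $\hat\theta$ as a complete $U$-statistic, so that $N=\infty$. Their Theorem 4.1 gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\max_{\Lambda\in\G}|\hat D_b(\Lambda)-D_b(\Lambda)|\le\sqrt{18\,b\,\{\log K+4\log p+\log(1/\delta)\}/n}.
\end{equation}
Their Theorem 4.2 concludes that $\PP(E\subset\hat E^b(\hat\Lambda))\to1$ when $\beta$ is fixed, $\alpha=\beta/2$, $\epsilon\to0$, $b=\lfloor10\sqrt n\rfloor$, $K$ is polynomial in $n$, and $\log p\le n^\gamma$ with $\gamma<1/2$. The last step of their proof is a union bound, which calls for $K\epsilon\to0$ when taken over the grid. We will see that $\epsilon\to0$ does suffice.

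Later work has taken other directions. \citet{MBK} accelerate StARS, partly by bounding the instability through the average edge density, as in \eqref{eq:size}. \citet{Nog} give an asymptotic theory for a related stability index. \citet{Sun} prove selection consistency for a different rule, based on Cohen's kappa, assuming that the underlying estimator is selection consistent. \citet{MB10} and \citet{SS} bound the false positives of stability selection, which thresholds $\hat\theta$ instead of choosing $\Lambda$. \citet{MY} obtain sharp deviation bounds for $U$-processes of order $o(\sqrt n)$, a range that excludes the default $b$.

For the lasso, the standard route to (A2) is an estimation error bound, which requires $\lambda\gtrsim\sqrt{\log p/b}$ \citep{BRT}. That route is too weak at the other end of the path. Already for isotropic designs, the squared error of the interpolating lasso is of order $1/\log(p/b)$ \citep{WDY}, which can be far larger than the squared edge weights that we allow.

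\section{Theoretical Properties for General Estimators}\label{sec:general}

In this section $P$, $p$ and $\psi$ are arbitrary. The effective number of independent subsamples is
\[
m=(b/n+1/N)^{-1}.
\]
We begin with moment bounds in the manner of \citet{Hoe63}.

\begin{lemma}\label{lem:mgf}
Let $f$ be a symmetric function of $b$ observations with values in $[0,1]$ and mean $\mu$. Let $U$ be its average over all subsamples, and let $\bar f$ be its average over $S_1,\ldots,S_N$. For real $u$ and $z>0$,
\begin{gather}
\EE e^{uU}\le\{1+\mu(e^{ub/n}-1)\}^{n/b},\label{eq:finner}\\
\PP\Bigl(\sqrt{\bar f}>\sqrt\mu+z\Bigr)\le e^{-2mz^2},\qquad
\PP\Bigl(\sqrt{\bar f}<\sqrt\mu-z\Bigr)\le e^{-mz^2},\label{eq:tails}\\
\EE e^{m(\bar f-\mu)^2}\le\sqrt2,\qquad \mathrm{Var}(\bar f)\le\mu(1-\mu)/m.\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that each $F_S\ge0$ depends only on the observations in $S$, and that each observation lies in exactly $k$ of the sets $S$. The inequality of \citet{Fin} states that $\EE\prod_SF_S\le\prod_S(\EE F_S^k)^{1/k}$. Taking $k=\binom{n-1}{b-1}$ and $F_S=\exp\{uf(S)/\binom nb\}$ gives $\EE e^{uU}\le(\EE e^{ubf/n})^{n/b}$, and \eqref{eq:finner} follows by convexity. Similarly, for finite $N$,
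\begin{equation}\label{eq:cond}
\EE\bigl(e^{u\bar f}\mid X_1,\ldots,X_n\bigr)\le\{1+U(e^{u/N}-1)\}^N .
\end{equation}
The inequality $e^v-1\le v/(1-av)$ holds with $a=1/2$ for $0\le v<2$, and with $a=1$ for $v\le0$. Apply it, together with $1+v\le e^v$, first in \eqref{eq:cond} and then in \eqref{eq:finner}. The two steps replace $1/u$ by $1/u-a/N$ and then by $1/u-a/m$. Thus
\[
\log\EE e^{u\bar f}\le\frac{\mu u}{1-au/m},
\]
with $a=1/2$ for $0\le u<2m$ and $a=1$ for $u\le0$. For $\mu,y>0$, the Chernoff bound at level $y$ with $u=(m/a)(1-\sqrt{\mu/y})$ equals $\exp\{-(m/a)(\sqrt y-\sqrt\mu)^2\}$. This proves \eqref{eq:tails}, the remaining cases being trivial.

Using $1+\mu(e^v-1)\le e^{\mu v+v^2/8}$ in both steps instead gives $\EE e^{u(\bar f-\mu)}\le e^{u^2/(8m)}$. Averaging over $u\sim N(0,2m)$ proves the first part of \eqref{eq:second}. For the second, $\mathrm{Var}(U)\le(b/n)\mu(1-\mu)$ by expanding \eqref{eq:finner} at $u=0$. The conditional variance of $\bar f$ given the data has mean at most $\EE\{U(1-U)\}/N\le\mu(1-\mu)/N$.
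\end{proof}

\begin{theorem}\label{thm:conc}
{\rm (Dimension-free Concentration)} For $\delta\in(0,1)$, with probability at least $1-\delta$, every $\Lambda\in\G$ satisfies
\[
\Bigl|\sqrt{\hat D_b(\Lambda)}-\sqrt{D_b(\Lambda)}\Bigr|\le\sqrt{\frac{8\log(4K/\delta)}m},
\qquad
|\hat D_b(\Lambda)-D_b(\Lambda)|\le\sqrt{\frac{16\log(4K/\delta)}m}.
\]
\end{theorem}

\begin{proof}
Fix $\Lambda$ and suppress it. Put $\theta=\EE\hat\theta$ and $\xi=(2/M)\sum_{s<t}\theta_{st}(1-\theta_{st})$. The function $h(S)=\|\psi(S)-\theta\|^2/M$ takes values in $[0,1]$ and has mean $\xi/2$. Expanding the square around $\hat\theta$ gives
\[
\hat D_b=2\bar h-2V,\qquad V=\|\hat\theta-\theta\|^2/M .
\]
Apply \eqref{eq:second} to each coordinate of $\psi$. This gives $\EE e^{mV}\le\sqrt2$, by Jensen's inequality, and also $\EE V\le\xi/(2m)$. Since $\hat D_b\le2\bar h$, we obtain from this and \eqref{eq:tails} that
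\begin{equation}\label{eq:upper}
(1-1/m)\,\xi\le D_b\le\xi,\qquad \PP\Bigl(\sqrt{\hat D_b}>\sqrt\xi+z\Bigr)\le e^{-mz^2}.
\end{equation}
In the other direction, $\hat D_b^{1/2}\ge(2\bar h)^{1/2}-(2V)^{1/2}\ge\sqrt\xi-\sqrt8\,z$, except with probability $(1+\sqrt2)e^{-mz^2}$. Take $z^2=\log(4K/\delta)/m$, so that $0\le\sqrt\xi-\sqrt{D_b}\le\sqrt{\xi/m}\le z$. A union bound over $\G$ proves the first claim. The second follows because $\hat D_b$ and $D_b$ are at most $1/2$.
\end{proof}

For $N=\infty$ the second bound is smaller than \eqref{eq:old} for every $p\ge2$. The first is sharper still when the instability is small. We now turn to the selected graph.

\begin{theorem}\label{thm:general}
{\rm (Partial Sparsistency in Any Dimension)} Let $m>1$, and let (A1) and (A2) hold with $\epsilon\in(0,1)$. Then
\[
\PP\bigl(E\not\subset\hat E^b(\hat\Lambda)\bigr)\le
K\exp\Bigl\{-m\Bigl(\sqrt\beta-\sqrt{\tfrac{\alpha m}{m-1}}\Bigr)_+^2\Bigr\}
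+\frac{\log2+(b/n)\log K}{\log(1/\epsilon)} .
\]
In particular, let $\alpha<\beta$ be fixed, and suppose that $\epsilon\to0$, $m\to\infty$ and
\begin{equation}\label{eq:scaling}
\limsup\, (\log K)/m<(\sqrt\beta-\sqrt\alpha)^2 .
\end{equation}
Then $\PP(E\subset\hat E^b(\hat\Lambda))\to1$, however fast $p$ grows.
\end{theorem}

\begin{proof}
For $\Lambda\le\Lo$, (A1) and \eqref{eq:upper} give $\xi\le\alpha m/(m-1)$. By \eqref{eq:upper} and a union bound, the first term bounds $\PP(\hat\Lambda<\Lo)$.

Let $U_\Lambda$ be the fraction of all subsamples $S$ with $E\not\subset\psi^\Lambda(S)$. Given the data and $S_1,\ldots,S_N$, the reported graph misses an edge with probability $U_{\hat\Lambda}$. So it remains to bound $\EE\max_{\Lambda\ge\Lo}U_\Lambda$. Take $u=(n/b)\log(1/\epsilon)$. By (A2) and \eqref{eq:finner}, $\EE e^{uU_\Lambda}\le2^{n/b}$ for $\Lambda\ge\Lo$. Jensen's inequality gives $\EE\max_{\Lambda\ge\Lo}U_\Lambda\le u^{-1}\log(K2^{n/b})$, which is the second term. The last assertion follows since $b/n\le1/m$.
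\end{proof}

This contains the theorem of \citet{LRW}, with the condition on $p$ deleted. For their $b$ it allows $K=\exp(c\sqrt n)$ with a small constant $c$. For a polynomial grid it allows any $b=o(n/\log n)$, and a sufficiently large multiple of $\log n$ subsamples is enough.

The remaining conditions cannot be removed. For $0<v<1/2$, let $a_v$ be the smaller root of $2e^{-a}(1-e^{-a})=v$, and put
\[
I(\alpha,\beta)=a_\beta\log(a_\beta/a_\alpha)-a_\beta+a_\alpha .
\]

\begin{theorem}\label{thm:nec}
{\rm (Necessity of the Scaling)} Fix $0<\alpha<\beta<4/9$. Let $p=2$, $N=\infty$, $K\ge3$ and $b\to\infty$. There are a Gaussian distribution and estimators satisfying (A1), and (A2) with $\epsilon=0$, for which the following hold.
\begin{itemize}
\item[(a)] If $b/n\to0$ and $\liminf(b/n)\log K>I(\alpha,\beta)$, then $\PP(E\subset\hat E^b(\hat\Lambda))\to0$.
\item[(b)] If $b/n\to\rho\in(0,1/2]$, then $\limsup\PP(E\subset\hat E^b(\hat\Lambda))<1$.
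\end{itemize}
\end{theorem}

\begin{proof}
Take two correlated coordinates, so that $E$ is a single edge. Put $J=\lfloor(K-1)/2\rfloor$ and $q=1-e^{-a_\alpha/b}$. As $P$ has no atoms, there are $P$-independent sets $R_1,\ldots,R_J\subset\mathbb R^2$, each of probability $q$. For $j\le J$, let $\psi^{\Lambda_{2j}}$ select the edge exactly when the subsample meets $R_j$. Let $\psi^{\Lambda_K}$ always select it, and let all other grid points return the empty graph. By \eqref{eq:upper}, (A1) and (A2) hold with $\Lo=\Lambda_K$. If $\hat D_b(\Lambda_{2j})>\beta$ for some $j$, then StARS stops at an odd index below $K$ and reports the empty graph.

The numbers $B_j$ of observations in $R_j$ are independent Binomial$(n,q)$ variables, and
\[
1-\hat\theta(\Lambda_{2j})=\binom{n-B_j}b\Big/\binom nb .
\]
For (a), fix $a$ slightly above $a_\beta$ and put $k=\lceil an/b\rceil$. When $B_j=k$ the ratio above is $e^{-a}+o(1)$, so $\hat D_b(\Lambda_{2j})>\beta$ for large $n$. By Stirling's formula,
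\[
\log\PP(B_j=k)=-(n/b)\{a\log(a/a_\alpha)-a+a_\alpha+o(1)\}.
\]
For $a$ close enough to $a_\beta$ we get $J\,\PP(B_1=k)\to\infty$. Hence some $B_j$ equals $k$ with probability tending to one.

For (b), choose a fixed $k$ with $(1-\rho)^k\in[1/3,2/3]$. When $B_1=k$ we have $\hat D_b(\Lambda_2)\ge4/9-o(1)$. This event has positive limiting probability, since $B_1$ converges to a Poisson variable with mean $a_\alpha/\rho$.
\end{proof}

For $\beta=0.05$ and $\alpha=\beta/2$, the constant in \eqref{eq:scaling} exceeds $0.0042$, and $I(\alpha,\beta)<0.0053$. To go substantially further, one must use the structure of the estimator.

\section{Theoretical Properties for Neighborhood Selection}\label{sec:ns}

From now on $P=N(0,\Omega^{-1})$ and $\psi$ is neighborhood selection. Assume that $E$ is nonempty, and let $d_s$ be the degree of vertex $s$. Fix $\delta\in(0,1/2]$ and put
\[
\omega=\min_{\{s,t\}\in E}|\Omega_{st}|,\qquad L=\max_s\sum_t|\Omega_{st}|,\qquad
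\tau=\log(p/\delta),\qquad \ell=\log(e+p/b).
\]
In place of (A1) and (A2), we assume the following throughout this section.
\begin{itemize}
\item[(B1)] The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$.
\item[(B2)] $b\ge C_0(L/\omega)^2\tau$, and either $p\le b/2$ or $p\ge3b/2$.
\end{itemize}
The second part of (B2) keeps the subsample away from a square matrix; it restricts only the user's choice of $b$. Define
\[
\lambda_-=C_1\sqrt{\tau/b},\qquad\lambda_+=c_1\,\omega/L .
\]
All constants are positive and depend only on $\kappa$, and the unnumbered constants $c,C$ may change from line to line. We choose $C_0$ last, and no other constant depends on it. Since $L\ge\omega\max_sd_s$ and $\ell\le2\tau$, the ratios $\tau/b$, $\ell/b$ and $d_s\ell/b$ are at most $2/C_0$. They can therefore be taken as small as we wish. We may also assume $\lambda_+\ge2\lambda_-$.

\subsection{The Regularization Path}

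Let $Z$ have $b$ independent rows drawn from $P$. For each $s$,
\[
Z_s=Z_{-s}w^s+\zeta_s,\qquad w^s_t=-\Omega_{st}/\Omega_{ss},\qquad \Omega_{ss}\zeta_s=\sum_t\Omega_{st}Z_t ,
\]
where $\zeta_s\sim N(0,I_b/\Omega_{ss})$ is independent of $Z_{-s}$.

The first lemma collects facts of a familiar kind. Part (H1) is a variant of an inequality of \citet{RWY}, and the second half of (H2) is the $\ell_1$ quotient property \citep{Woj} for correlated columns.

\begin{lemma}\label{lem:good}
There is an event $\HH$, determined by $Z$, with $\PP(\HH^c)\le\delta/(8p^2)$, on which the following hold for all $a\in\mathbb R^p$, $v\in\mathbb R^b$ and $s\ne t$.
\begin{itemize}
\item[\rm(H1)] $c\sqrt b\|a\|-C\sqrt\ell\|a\|_1\le\|Za\|\le C\sqrt b\|a\|+C\sqrt\ell\|a\|_1$.
\item[\rm(H2)] If $p\le b/2$, then $\|Za\|\ge c\sqrt b\|a\|$. If $p\ge3b/2$, then $\|Z_{-st}^Tv\|_\infty\ge c\sqrt\ell\|v\|$.
\item[\rm(H3)] $c\sqrt b\le\|\zeta_s\|\le C\sqrt b$ and $\|Z_{-s}^T\zeta_s\|_\infty\le b\lambda_-/2$.
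\end{itemize}
\end{lemma}

\begin{proof}
For $i\ge j$, the singular values of a standard Gaussian $i\times j$ matrix lie between $\sqrt i-\sqrt j-u$ and $\sqrt i+\sqrt j+u$, each bound failing with probability at most $e^{-u^2/2}$ \citep[Theorem II.13]{DS}.

Let $k=\lfloor c'b/\ell\rfloor$ with $c'$ small. The number of sets of $\min(k,p)$ columns has logarithm at most $c'b\{2+\log(2e/c')\}$. Hence, except with probability $2e^{-cb}$, all these submatrices have singular values in $[c\sqrt b,C\sqrt b]$. Split $a$ into blocks $a^0,a^1,\ldots$ of $k$ coordinates in order of decreasing magnitude. Then $\sum_{j\ge1}\|a^j\|\le\|a\|_1/\sqrt k$, and the triangle inequality gives (H1).

The first half of (H2) is immediate from the singular value bound. For the second, put $W=Z_{-st}$. The same bound gives $\|W^Tv\|_\infty\ge\|W^Tv\|/\sqrt p\ge c\|v\|$ for all $v$, except with probability $e^{-cb}$. This suffices unless $\ell$ exceeds a large constant.

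In that case let $F(v)$ be the Euclidean norm of the $b$ entries of $W^Tv$ of largest magnitude. It is a seminorm, and $F(v)\le\sqrt b\|W^Tv\|_\infty$. For unit $v$, the vector $W^Tv$ is centered Gaussian, with a covariance that does not depend on $v$ and has eigenvalues in $[1/\kappa,\kappa]$. Thus $\nu=\EE F(v)$ satisfies $\nu\ge c\sqrt{b\ell}$. Indeed, Jensen's inequality reduces this to covariance $I/\kappa$, and we may then take the largest entry in each of $b$ disjoint groups of $\lfloor(p-2)/b\rfloor$ coordinates. By Gaussian concentration, $|F-\nu|\le\nu/4$ on a $1/4$-net of the unit sphere, except with probability $2\cdot9^be^{-\nu^2/(32\kappa)}\le e^{-b}$. On the whole sphere we then have $F\le5\nu/3$, and hence $F\ge3\nu/4-5\nu/12=\nu/3$. This proves (H2).

Finally, $\Omega_{ss}\|\zeta_s\|^2$ is $\chi^2_b$, and given $\zeta_s$ the variable $Z_t^T\zeta_s$ is centered Gaussian with variance at most $\kappa\|\zeta_s\|^2$. This gives (H3). The total failure probability is at most $Cp^2(e^{-cb}+e^{-cC_1^2\tau})$, which is below $\delta/(8p^2)$ for large $C_1$ and $C_0$.
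\end{proof}

The next lemma follows the standard arguments of \citet{BRT} and \citet{BC}.

\begin{lemma}\label{lem:sparse}
Fix $s$ and put $f=Z_{-s}(\hat w^s(\lambda)-w^s)$. On $\HH$, for all $\lambda>0$,
\begin{equation}\label{eq:basic}
\|f\|^2\le\zeta_s^Tf+C\lambda\sqrt{bd_s}\,\|f\| ,
\end{equation}
and $|\hat A_s(\lambda)|\le Cd_s$ for all $\lambda\ge\lambda_-$.
\end{lemma}

\begin{proof}
Let $\Delta=\hat w^s-w^s$, and let $T$ be the true neighborhood of $s$. The residual is $\zeta_s-f$, so \eqref{eq:kkt} gives
\begin{equation}\label{eq:basic0}
\|f\|^2\le\zeta_s^Tf+b\lambda(\|\Delta_T\|_1-\|\Delta_{T^c}\|_1).
\end{equation}
Put $Q=3\|\Delta_T\|_1-\|\Delta_{T^c}\|_1$. If $Q>0$, then $\|\Delta\|_1\le4\sqrt{d_s}\|\Delta\|$, and (H1) gives $\|f\|\ge c\sqrt b\|\Delta\|$. In all cases, therefore, $Q\le C\sqrt{d_s/b}\,\|f\|$. This proves \eqref{eq:basic}.

If $\lambda\ge\lambda_-$, then (H3) and \eqref{eq:basic0} give $\|f\|^2\le b\lambda Q/2$, so $\|f\|^2\le Cd_sb\lambda^2$. Moreover, each active $t$ has $|Z_t^Tf|\ge b\lambda/2$. For $J\subset\hat A_s$ with $|J|\le b/\ell$, (H1) shows that $\|Z_J\|_{\rm op}\le C\sqrt b$. Hence
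\[
|J|\,b^2\lambda^2/4\le\|Z_J^Tf\|^2\le Cd_sb^2\lambda^2 .
\]
So every such $J$ has $|J|\le Cd_s<\lfloor b/\ell\rfloor$, which forces $|\hat A_s|\le Cd_s$.
\end{proof}

The following theorem takes the place of (A2). We test the optimality conditions against a column of $\Omega$ after leaving one variable out. Both devices are familiar from work on the debiased lasso \citep{JM}. Here we also normalize by the residual, which keeps the argument effective as $\lambda\to0$. Uniformity in $\lambda$ comes from the length of a curve on the sphere, an idea that goes back to \citet{Hot}.

\begin{theorem}\label{thm:path}
{\rm (Screening Along the Path)} With probability at least $1-\delta/2$, we have $t\in\hat A_s(\lambda)$ for all adjacent $s,t$ and all $\lambda\in(0,\lambda_+]$ simultaneously.
\end{theorem}

\begin{proof}
Fix an ordered pair $(s,t)$ of adjacent vertices. Put $y=Z_s$ and $W=Z_{-st}$. Let $\tilde w(\lambda)$ be the lasso of $y$ on $W$, with residual $r(\lambda)$. By \eqref{eq:kkt}, $r\ne0$ whenever $y\ne0$. Define
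\[
v(\lambda)=r(\lambda)/\|r(\lambda)\|,\qquad g(\lambda)=\sqrt{\Omega_{tt}}\,\zeta_t^Tv(\lambda).
\]
The curve $v$ is a function of $Z_{-t}$, so it is independent of $\zeta_t$.

\emph{Step 1: a consequence of missing the edge.} If $t\notin\hat A_s(\lambda)$, then $r$ is also the residual of the lasso of $y$ on $Z_{-s}$. Thus $|Z_j^Tr|\le b\lambda$ for every $j\ne s$, including $j=t$. Since $\Omega_{tt}\zeta_t=\Omega_{ts}y+\sum_{j\ne s}\Omega_{tj}Z_j$, we obtain
\begin{equation}\label{eq:miss}
\omega\,y^Tr\le\sqrt\kappa\,|g(\lambda)|\,\|r\|+Lb\lambda .
\end{equation}

\emph{Step 2: the residual remains correlated with the response.} We claim that on $\HH$, for every $\lambda>0$,
\begin{equation}\label{eq:angle}
y^Tr\ge c\sqrt b\,\|r\|\qquad\text{and}\qquad y^Tr\ge c\,b\min\bigl(1,\lambda\sqrt{b/\ell}\bigr).
\end{equation}
By \eqref{eq:kkt}, $y^Tr=\|r\|^2+b\lambda\|\tilde w\|_1$. So both bounds hold if $\|r\|\ge c\sqrt b$. Now $r=Za$ for a vector with $a_s=1$, so by (H2) this is always the case when $p\le b/2$.

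When $p\ge3b/2$, (H1) gives $\|r\|\ge c\sqrt b-C\sqrt\ell(1+\|\tilde w\|_1)$. Hence either $\|r\|\ge c\sqrt b$ or $\|\tilde w\|_1\ge c\sqrt{b/\ell}$. In the latter case $y^Tr\ge cb\lambda\sqrt{b/\ell}$, which gives the second bound. The first then follows from (H2), since $b\lambda\ge\|W^Tr\|_\infty\ge c\sqrt\ell\|r\|$.

Dividing \eqref{eq:miss} by $y^Tr$ and using \eqref{eq:angle}, we see that on $\HH$ a missed edge implies
\begin{equation}\label{eq:miss2}
\omega\le C|g(\lambda)|/\sqrt b+CL\max\bigl(\lambda,\sqrt{\ell/b}\bigr).
\end{equation}

\emph{Step 3: the curve $v$ is short.} Let $\mathcal L=\int_0^1\|v'(\lambda)\|\,d\lambda$. If $p\le b/2$, let $\mathcal Q$ be the event that the first inequality in (H2) holds for all $a$ with $a_t=0$. If $p\ge3b/2$, let $\mathcal Q$ be the event that the second holds for $W$. In both cases $\mathcal Q\supset\HH$, and $\mathcal Q$ is determined by $Z_{-t}$. We show that
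\begin{equation}\label{eq:length}
\EE(\mathcal L\,1_{\mathcal Q})\le Cp^2 .
\end{equation}
Consider a linear piece of the path with active set $A$, and let $\Pi$ be the projection onto the span of $W_A$. By \eqref{eq:kkt},
\[
r=(I-\Pi)y+\lambda r',\qquad r'=bW_A(W_A^TW_A)^{-1}\mathrm{sign}(\tilde w_A),
\]
and the two summands are orthogonal. Therefore $\|v'\|\le\|r'\|/\|r\|\le1/\lambda$, and $v'=0$ if $|A|=b$.

If $p\le b/2$, then on $\mathcal Q$ we have $\|r'\|\le C\sqrt{bp}$ and $\|r\|\ge c\sqrt b$, so $\mathcal L\le C\sqrt p$.

If $p\ge3b/2$, condition on a value of $W$ for which $\mathcal Q$ holds. Then $\|r\|\le Cb\lambda$ for every $y$. Also $y=\EE(y\mid W)+\sigma z$, where $z$ is standard Gaussian and $\sigma^2\ge1/\kappa$. By (L2), the divergence of $y\mapsto r$ is $b-|A|$. Stein's identity gives
\[
\PP(|A|<b\mid W)\le\EE(b-|A|\mid W)=\sigma^{-1}\EE(z^Tr\mid W)\le Cb^{3/2}\lambda .
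\]
Thus $\EE(\|v'(\lambda)\|\mid W)\le Cb^{3/2}\le Cp^2$ for almost every $\lambda$, and \eqref{eq:length} follows.

\emph{Step 4: conclusion.} We have
\[
\sup_{0<\lambda\le1}e^{g(\lambda)^2/4}\le e^{g(1)^2/4}+\frac12\int_0^1|g|\,|g'|\,e^{g^2/4}\,d\lambda .
\]
Given $Z_{-t}$, the variables $g(\lambda)$ and $g'(\lambda)$ are centered Gaussian with variances $1$ and $\|v'\|^2$. They are independent because $v^Tv'=0$. So the right side has conditional mean at most $C(1+\mathcal L)$. Apply \eqref{eq:length}, Markov's inequality and a union bound over the ordered pairs. Outside $\HH^c$ and a further event of probability $\delta/4$, we get $\sup_{\lambda\le1}|g(\lambda)|\le C\sqrt\tau$ for all pairs.

For $\lambda\le\lambda_+$, the right side of \eqref{eq:miss2} is then at most $C\omega(c_1+C_0^{-1/2})$, where we used $L\ge1/\kappa$. This is less than $\omega$ when $c_1\le1$ is small and $C_0$ is large. Hence no edge is missed.
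\end{proof}

\subsection{Retaining the True Edges}

\begin{theorem}\label{thm:ns}
{\rm (Partial Sparsistency for Neighborhood Selection)} Assume (B1) and (B2). Suppose that some $\Lo\in\G$ has $1/\Lo\in[\lambda_-,\lambda_+]$, and that $\beta\ge C_2|E|/M$. Then, for every $K$ and every $1\le N\le\infty$,
\[
\PP\bigl(E\subset\hat E^b(\hat\Lambda)\bigr)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Let $B$ be the fraction of the subsamples $S_j$ for which $\HH$ fails. By Lemma \ref{lem:sparse}, each of the others has at most $C|E|$ edges at every $\Lambda\le\Lo$. For $C_2\ge1$ large enough, \eqref{eq:size} gives
\[
\max_{\Lambda\le\Lo}\hat D_b(\Lambda)\le2C|E|/M+2B\le\beta/2+2B .
\]
Since $\beta\ge1/M$, Markov's inequality gives $\PP(B>\beta/4)\le4M\,\PP(\HH^c)\le\delta/4$. Outside this event $\hat\Lambda\ge\Lo$, so $1/\hat\Lambda\le\lambda_+$. Now apply Theorem \ref{thm:path} to $S_0$.
\end{proof}

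The grid condition holds for any geometric grid of ratio at most $2$ that spans the interval, and the grid may contain arbitrarily small penalties. If $p\le n/2$ or $p\ge3n/2$, the conclusion also holds for the graph refitted to all the data at $\hat\Lambda$. To see this, apply Theorem \ref{thm:path} with $n$ in place of $b$.

Small penalties are unavoidable in this theorem. By (L1) every subsample graph has at most $pb$ edges, so $\hat D_b\le4b/(p-1)$. Whenever $p\ge1+4b/\beta$, StARS therefore selects the smallest penalty on the grid, whatever the data. In very high dimensions the cut point must shrink if it is to have any effect. We now determine that effect.

\subsection{The Size of the Selected Graph}

We first show that a set chosen in advance contains few of the false neighbors of a vertex. The proof uses a Gaussian change of variables, of the kind studied by \citet{UZ}, as an exponential form of Stein's identity.

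\begin{lemma}\label{lem:overlap}
Let $p\ge3b/2$. Fix $s$, $\lambda>0$ and a nonrandom set $A$ of vertices other than $s$. There is a random variable $Y\ge0$ with $\PP(Y>u)\le3e^{-u}$ for all $u\ge0$ such that, on $\HH$,
\[
|A\cap\hat A_s(\lambda)|\le Cd_s+\frac C\ell\bigl(|A|+|\hat A_s(\lambda)|+Y\bigr).
\]
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_s$, $\sigma^2=1/\Omega_{ss}$ and $\hat A=\hat A_s(\lambda)$. Let $f$ be as in Lemma \ref{lem:sparse}, and put $r=\zeta-f$. Condition on $Z_{-s}$. By (L2), the map $\zeta\mapsto\zeta-f/2$ is Lipschitz and injective, with Jacobian determinant $2^{-|\hat A|}$ almost everywhere. If $\varphi$ is the density of $\zeta$, it follows that
\[
1\ge\int\varphi(\zeta-f/2)\,2^{-|\hat A|}\,d\zeta
=\EE\Bigl[\exp\Bigl\{\frac{\zeta^Tf-\|f\|^2/4}{2\sigma^2}-|\hat A|\log2\Bigr\}\Bigm|Z_{-s}\Bigr].
\]
For $u\ge0$, each of the following inequalities thus fails with probability at most $e^{-u}$:
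\begin{gather*}
\zeta^Tf\le\|f\|^2/4+2\sigma^2(|\hat A|\log2+u),\\
\|Z_A\|_{\rm op}^2\le C(b+|A|+u),\qquad \|Z_A^T\zeta\|^2\le C\|\zeta\|^2(|A|+u).
\end{gather*}
The first is Markov's inequality and the second is the singular value bound. The third is a chi-squared tail bound, as $Z_A$ and $\zeta$ are independent. Let $Y$ be the least $u\ge0$ for which all three hold. Put $R=|A|+|\hat A|+Y$ and $k=|A\cap\hat A|$.

On $\HH$, we obtain from \eqref{eq:basic}, \eqref{eq:kkt} and (H2), in that order,
\begin{equation}\label{eq:three}
\|f\|^2\le C(R+d_sb\lambda^2),\qquad kb^2\lambda^2\le\|Z_A^Tr\|^2,\qquad \ell\|r\|^2\le Cb^2\lambda^2 .
\end{equation}
Let $c_2$ be a small constant. If $R\ge c_2b$, then $\|Z_A^Tr\|^2\le CR\|r\|^2$, and \eqref{eq:three} gives $k\le CR/\ell$.

If $R<c_2b$, then
\[
\|Z_A^Tr\|^2\le2\|Z_A^T\zeta\|^2+2\|Z_A\|_{\rm op}^2\|f\|^2\le Cb(R+d_sb\lambda^2),
\]
so $k\le Cd_s+CR/(b\lambda^2)$. It remains to check that $b\lambda^2\ge c\ell$. We may assume $b\lambda^2\le\ell$. Then $\|f\|^2\le C(c_2b+d_s\ell)\le\|\zeta\|^2/4$ by (H3), for small $c_2$ and large $C_0$. Hence $\|r\|^2\ge cb$, and the last inequality in \eqref{eq:three} gives $b\lambda^2\ge c\ell$.
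\end{proof}

The lemma applies to disjoint subsamples, which are also central to \citet{MB10} and \citet{SS}. StARS, however, compares overlapping subsamples, at a parameter that depends on all the data. An eigenvalue bound that holds for every data set resolves both difficulties.

\begin{theorem}\label{thm:size}
{\rm (Size of the Selected Graph)} Assume (B1) and (B2). Let $N=\infty$, $b\le n/2$ and $p\ge C_3b$. For every grid and every $\beta>0$,
\[
\EE\,|\hat E^b(\hat\Lambda)|\le\Bigl(1+\frac C\ell\Bigr)\frac n{n-b}\cdot\frac{\beta M}2+C|E|+\frac{Cp\log(3K)}\ell .
\]
Conversely, if $\hat\Lambda<\Lambda_K$, then the subsample graphs at the next grid point have on average more than $\beta M/2$ edges.
\end{theorem}

\begin{proof}
The converse is immediate from \eqref{eq:size}. For the bound, note that $\EE|\hat E^b(\hat\Lambda)|=\EE\,\bar e(\hat\Lambda)$. Let $O(\Lambda)$ be the average of $|\psi^\Lambda(S)\cap\psi^\Lambda(S')|$ over all ordered pairs of disjoint subsamples.

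The Kneser graph joins two $b$-subsets of $\{1,\ldots,n\}$ when they are disjoint. It is regular of degree $\binom{n-b}b$, and its least eigenvalue is $-\binom{n-b-1}{b-1}$ \citep{Lov}. The ratio of this eigenvalue to the degree is $-b/(n-b)$. Apply this to each function $S\mapsto\psi^\Lambda_{st}(S)-\hat\theta_{st}$, which has average zero. For every data set and every $\Lambda$, we get
\begin{equation}\label{eq:kneser}
O(\Lambda)\ge\sum_{s<t}\Bigl\{\hat\theta_{st}^2-\frac b{n-b}\hat\theta_{st}(1-\hat\theta_{st})\Bigr\}
=\bar e(\Lambda)-\frac n{n-b}\cdot\frac{M\hat D_b(\Lambda)}2 .
\end{equation}

Next fix disjoint $S,S'$ and condition on the observations in $S'$. For each $s$ and $\Lambda\in\G$, apply Lemma \ref{lem:overlap} to $S$, with $A=A_s$ the neighborhood of $s$ in $\psi^\Lambda(S')$. Call the resulting variable $Y_{s,\Lambda}$. Every edge common to the two graphs is counted in $\sum_s|A_s\cap\hat A_s|$. Also $\sum_s|A_s|=2|\psi^\Lambda(S')|$ and $\sum_s|\hat A_s|\le2|\psi^\Lambda(S)|$. Hence, for all $\Lambda\in\G$,
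\[
|\psi^\Lambda(S)\cap\psi^\Lambda(S')|\le\frac C\ell\bigl(|\psi^\Lambda(S)|+|\psi^\Lambda(S')|\bigr)+\Gamma(S,S'),
\]
where
\[
\Gamma(S,S')=C|E|+\frac C\ell\sum_s\max_{\Lambda\in\G}Y_{s,\Lambda}+M\,1\{\HH\text{ fails for }S\}.
\]
The tail bound on $Y$ gives $\EE\max_\Lambda Y_{s,\Lambda}\le1+\log(3K)$, and $M\,\PP(\HH^c)\le1\le|E|$. So the average $\bar\Gamma$ over disjoint pairs satisfies $\EE\bar\Gamma\le C|E|+Cp\log(3K)/\ell$.

Averaging over pairs gives $O(\Lambda)\le(C/\ell)\bar e(\Lambda)+\bar\Gamma$ on the whole grid, and trivially at $\Lambda=0$. Combine this with \eqref{eq:kneser} at $\hat\Lambda$, where $\hat D_b\le\beta$:
\[
\Bigl(1-\frac C\ell\Bigr)\bar e(\hat\Lambda)\le\frac n{n-b}\cdot\frac{\beta M}2+\bar\Gamma .
\]
For large $C_3$ we have $C/\ell\le1/2$. Taking expectations completes the proof.
\end{proof}

To interpret the bound, suppose that $p\ge n^2$ and $K\le p$, so that the last term is $O(p)$. If $b=o(n)$ and $\beta M\gg|E|+p$, then the expected number of false edges is at most $(1+o(1))\beta M/2$. Thus $\beta/2$ bounds the false positive rate asymptotically.

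Alternatively, take $b=\lfloor n/2\rfloor$, a grid as in Theorem \ref{thm:ns}, and $\beta=C_2k/M$, where $k$ is any known upper bound on $|E|+p$. By Theorems \ref{thm:ns} and \ref{thm:size},
\begin{equation}\label{eq:final}
n\ge3C_0(L/\omega)^2\log(p/\delta)\quad\Longrightarrow\quad
\PP\bigl(E\subset\hat E^b(\hat\Lambda)\bigr)\ge1-\delta\ \text{ and }\ \EE|\hat E^b(\hat\Lambda)|\le Ck .
\end{equation}

For bounded $L$, the usual information argument shows that this sample size has optimal order. Let $P_0=N(0,I)$. For $\omega\le1/2$, let $P_{st}$ have a precision matrix with unit diagonal and the single edge $\Omega_{st}=\omega$. Its Kullback--Leibler divergence from $P_0$ is $\omega^2/(1-\omega^2)+\frac12\log(1-\omega^2)\le\omega^2$. Suppose that under each $P_{st}$, with probability at least $1/2$, some method reports at most $k'$ edges including $\{s,t\}$. For some pair this event has probability at most $k'/M$ under $P_0$. The data processing inequality then gives
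\[
n\omega^2\ge\tfrac12\log(M/k')-\log2 .
\]
So when $k'=O(p)$, every method needs $n\gtrsim\omega^{-2}\log p$.

\section{Conclusions}

The dimension restriction in the theory of StARS comes from a union bound over the edges, and it can be removed for every estimator. The real constraint, for a general estimator, is on the subsample size and the grid size. For neighborhood selection even this constraint disappears. StARS then retains all true edges under explicit conditions on the precision matrix, and its cut point controls the number of selected edges. In high dimensions the cut point should accordingly be scaled with the anticipated edge density.

Some questions remain. Section \ref{sec:general} applies to the graphical lasso, but we have not verified (A1) and (A2) for it. Section \ref{sec:ns} excludes the range $b/2<p<3b/2$, and Theorem \ref{thm:size} is proved only for complete subsampling. We also do not know whether the factor $L^2$ in \eqref{eq:final} is needed.

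\begin{thebibliography}{99}
\small
\bibitem[Belloni and Chernozhukov(2013)]{BC} Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli} 19.
\bibitem[Bickel et al.(2009)]{BRT} Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.
\bibitem[Finner(1992)]{Fin} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20.
\bibitem[Friedman et al.(2008)]{FHT} Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} 9.
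\bibitem[Hoeffding(1963)]{Hoe63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem[Hotelling(1939)]{Hot} Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. \emph{Amer. J. Math.} 61.
\bibitem[Javanmard and Montanari(2018)]{JM} Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.
\bibitem[Liu et al.(2010)]{LRW} Liu, H., Roeder, K. and Wasserman, L. (2010). Stability approach to regularization selection (StARS) for high dimensional graphical models. \emph{Advances in Neural Information Processing Systems} 23. Theorem numbers refer to arXiv:1006.3316.
\bibitem[Lov\'asz(1979)]{Lov} Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25.
\bibitem[Lyu et al.(2024)]{Lyu} Lyu, Z., Tai, W. M., Kolar, M. and Aragam, B. (2024). Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047.
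\bibitem[Meinshausen and B\"uhlmann(2006)]{MB06} Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. \emph{Ann. Statist.} 34.
\bibitem[Meinshausen and B\"uhlmann(2010)]{MB10} Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{J. Roy. Statist. Soc. B} 72.
\bibitem[Minsker and Yao(2026)]{MY} Minsker, S. and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.
\bibitem[M\"uller et al.(2016)]{MBK} M\"uller, C., Bonneau, R. and Kurtz, Z. (2016). Generalized stability approach for regularized graphical models. arXiv:1605.07072.
\bibitem[Nogueira et al.(2018)]{Nog} Nogueira, S., Sechidis, K. and Brown, G. (2018). On the stability of feature selection algorithms. \emph{J. Mach. Learn. Res.} 18.
\bibitem[Raskutti et al.(2010)]{RWY} Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.
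\bibitem[Shah and Samworth(2013)]{SS} Shah, R. and Samworth, R. (2013). Variable selection with error control: another look at stability selection. \emph{J. Roy. Statist. Soc. B} 75.
\bibitem[Sun et al.(2013)]{Sun} Sun, W., Wang, J. and Fang, Y. (2013). Consistent selection of tuning parameters via variable selection stability. \emph{J. Mach. Learn. Res.} 14.
\bibitem[Tibshirani(2013)]{Tib13} Tibshirani, R. J. (2013). The lasso problem and uniqueness. \emph{Electron. J. Stat.} 7.
\bibitem[Tibshirani and Taylor(2012)]{TT12} Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40.
\bibitem[\"Ust\"unel and Zakai(2000)]{UZ} \"Ust\"unel, A. S. and Zakai, M. (2000). \emph{Transformation of Measure on Wiener Space}. Springer.
\bibitem[Wang et al.(2022)]{WDY} Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}; arXiv:2111.05987.
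\bibitem[Wojtaszczyk(2010)]{Woj} Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.} 10.
\end{thebibliography}

\end{document}
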